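# A Trade-off Between Rows and Columns in Formulations of the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ customers and a fixed vehicle capacity $Q$, the restricted fragment formulation of the dial-a-ride problem has polynomially many columns and $O(n^Q)$ rows. Set partitioning is at least as strong with $n+1$ rows, but it has exponentially many columns. This paper bounds what can be achieved between the two. We fix $Q\ge3$ and consider all linear programming formulations whose constraints do not depend on the travel costs and whose column costs are linear in them. Every constraint other than nonnegativity counts as a row. Suppose that such a formulation attains a fixed positive fraction of the restricted fragment bound for all nonnegative, possibly asymmetric, costs that obey the triangle inequality. If it has polynomially many columns, of any degree, then it needs $\Omega(n^Q)$ rows in the worst case, which is tight. With $s$ columns it needs $\Omega((n/\log s)^Q)$ rows, for $\log s$ up to a constant fraction of $n$. Both results also hold for formulations that attain the full bound for all symmetric metric costs. In particular, a $p$-step formulation with $O(n^2)$ rows cannot be this strong unless $p=\Omega(n^{1-2/Q}/\log n)$.

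**Keywords:** vehicle routing • dial-a-ride problem • restricted fragments • extended formulations • lower bounds

## 1. Introduction

In the dial-a-ride problem (DARP), a fleet of vehicles of capacity $Q$ carries $n$ customers from their pickup locations to their delivery locations at minimum cost, subject to time windows and ride time limits. Exact algorithms have traditionally used one of two models. Arc-flow models (Cordeau 2006) are small, but their linear programming (LP) bounds are weak. Set-partitioning models (Gschwind and Irnich 2015) give strong bounds with only $n+1$ rows, but they have a column for every route.

For the capacitated vehicle routing problem, Munari, Dollevoet, and Spliet (2017) interpolate between these extremes with $p$-step formulations. The columns are paths of at most $p$ arcs, and the number of rows is $O(n^2)$ for every $p$. Strength is therefore obtained by adding columns alone.

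Rist and Forbes (2021) note that the pairing of pickups with deliveries is an obstacle to doing the same for the DARP. They propose the restricted fragment network (RFN), whose nodes record the customers on board. Its bounds are close to those of set partitioning on benchmark instances, and for fixed $Q$ it has polynomially many columns. However, it has a flow conservation row for each of its $O(n^Q)$ nodes, as do the event-based models of Gaul, Klamroth, and Stiglmayr (2022). Later work removes rows from network models by using dual information for the cost vector at hand (Sippel and Forbes 2024, Yarkony et al. 2026). We ask whether the rows can instead be avoided in the manner of a $p$-step formulation, through a larger or better chosen set of columns.

Lower bounds on extension complexity (Yannakakis 1991, Fiorini et al. 2015, Chan et al. 2016) do not answer this question. They count the columns of an LP in standard form and place no limit on its equations. Here we allow far more columns than the RFN uses and count the equations. The nearest notion we know is the restricted nonnegative rank of Gillis and Glineur (2012), in which one factor of a nonnegative factorization must have the smallest possible rank. We need to exclude ranks that can be much larger than the number of cost coefficients. We know of no earlier bound of this kind for a routing problem.

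This paper makes three contributions. All concern a fixed capacity $Q\ge3$ and formulations that are built without reference to the costs (Definition 1). Call such a formulation $\alpha$-strong if it attains a fraction $\alpha>0$ of the RFN bound for all nonnegative costs that satisfy the triangle inequality.

1. For all fixed $p$ and $\alpha$, an $\alpha$-strong formulation with $n^p$ columns needs $\Omega(n^Q)$ rows in the worst case (Theorem 1). The row count of the RFN is thus optimal up to a constant factor.
2. With $s$ columns, where $\log s$ may be as large as a constant fraction of $n$, it needs $\Omega((n/\log s)^Q)$ rows (Theorem 2). Lowering the exponent of the row count from $Q$ to $k$ therefore costs $\exp(\Omega(n^{1-k/Q}))$ columns.
3. For instances with unit loads and fixed service times, which include our hard instances, $O(n^2)$ rows and $\exp(O(n^{1-1/(2Q+1)}\log n))$ columns suffice (Proposition 4). The corresponding lower bound is $\exp(\Omega(n^{1-2/Q}))$.

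Several ingredients of the proofs come from earlier work. Our costs encode the parity contradictions of Tseitin (1968), which Göös, Jain, and Watson (2018) combined with disjointness arguments to bound extension complexity. Lemma 1 relates rank to degree in the spirit of the pattern matrix method (Sherstov 2011). The entropy argument in Theorem 1 follows Chan et al. (2016). The argument in Theorem 2 uses the conditioning of Bar-Yossef et al. (2004), and information arguments of this type were applied to nonnegative factorizations by Braverman and Moitra (2013) and Braun and Pokutta (2016). The new step is to use the two size limits together. Few rows force the reduced costs to have low degree, and few columns force them to ignore part of a long route. A formulation can have either property alone, but Proposition 2 shows that it cannot have both and remain strong.

Section 2 defines the formulations under study, and Section 3 constructs the instances. Section 4 derives the consequences of having few rows. The lower bounds are proved in Section 5 and the upper bound in Section 6. Section 7 concludes.

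## 2. The Dial-a-Ride Problem and Its Formulations

We use the DARP as defined by Rist and Forbes (2021), with positive integer loads. A *route* runs from an origin depot $o^+$ to a destination depot $o^-$ without repeating a location. It delivers exactly the customers that it has previously picked up and never carries a load above $Q$. It must also have a schedule that respects the travel times, the time windows, and the limits on ride time and route duration. A *solution* is a set of at most $K$ routes that serve every customer exactly once. Travel times satisfy the triangle inequality.

An *instance* consists of all these data but does not include the travel costs. A cost vector $c$ assigns a cost $c_{ij}$ to the *movement* from location $i$ to location $j$. It is *admissible* if it is nonnegative and satisfies the triangle inequality. Throughout, $Q\ge3$ is fixed, $[m]=\{1,\dots,m\}$, and logarithms are natural.

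**Definition 1** (Formulation). A *formulation* of an instance with $r$ rows and $s$ columns consists of real matrices $A$ and $B$, where $A$ is $r\times s$, and a vector $b$. For every solution, there must be a vector $u\ge0$ such that $Au=b$ and $Bu$ is the incidence vector of the movements in that solution. The *bound* of the formulation is
$$z(c)=\inf\{c^{\top}Bu : Au=b,\ u\ge0\}.$$

The columns need not represent paths, and the coefficients are unrestricted. An inequality is written with a slack column, and a free variable with two columns. Every constraint other than nonnegativity that the bound relies on is a row. This includes cuts and any upper bounds on variables that are not already implied.

We recall the RFN. Cut a route at the depots and at every movement from a delivery to a pickup. The remaining segments are *restricted fragments*, each a run of pickups followed by a run of deliveries, and the removed movements are *arcs*. Both join *nodes*, where a node is a location together with the set of other customers on board. The network contains the restricted fragments and arcs that occur in some route. The RFN model sends at most $K$ units of flow from $o^+$ to $o^-$ so that every pickup is visited once. We write $z_{\rm RFN}(c)$ for its LP bound, without domination or additional cuts.

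A node is determined by one location and at most $Q-1$ customers, and an arc by two locations and at most $Q-1$ customers. A restricted fragment involves at most $Q$ customers. The RFN model is therefore a formulation with $O(n^Q)$ rows and $O(n^{Q+1})$ columns.

**Definition 2** (Strength). For $0<\alpha\le1$, a formulation is *$\alpha$-strong* if $z(c)\ge\alpha z_{\rm RFN}(c)$ for every admissible $c$.

Decreasing $\alpha$ weakens this requirement, so we assume $\alpha\le1/2$ when proving lower bounds.

## 3. Leapfrogging Instances

Restricted fragments were introduced to handle "leapfrogging" routes, on which pickups and deliveries alternate and the vehicle never empties. Our instances force one vehicle to follow such a route.

### 3.1. Customers and Times

The instance $\mathcal I(L,M)$, where $L\ge2Q$, has $L$ *classes* of $M$ *ordinary* customers each. Let $P_t$ and $D_t$ be the sets of their pickup and delivery locations in class $t$. We call these sets *layers* and order them as
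$$P_1,\dots,P_Q,\ D_1,P_{Q+1},\ D_2,P_{Q+2},\ \dots,\ D_{L-Q},P_L,\ D_{L-Q+1},\dots,D_L. \tag{1}$$
For each class there are also $M-1$ further customers, called its *escorts*. The total number of customers is $L(2M-1)$.

Each location is assigned an interval.

- A location in the $k$th layer receives $[k,k+1]$.
- The pickup of an escort of class $t$ receives the interval from $0$ to the start of the interval of $P_t$. Its delivery receives the interval from the end of the interval of $D_t$ to $2L+2$.
- The depots $o^+$ and $o^-$ receive $\{0\}$ and $\{2L+2\}$.

The time window of a location is the midpoint of its interval. The travel time between two distinct locations is half the sum of their interval lengths, which satisfies the triangle inequality. Thus $j$ can be visited after $i$ exactly when the interval of $i$ ends no later than that of $j$ begins. We then write $i\prec j$.

All loads are one, and the limits on ride time and route duration are $2L+2$, so these limits never bind. The fleet size is $K=L(M-1)+1$.

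A *selection* consists of one ordinary customer from each class, and it defines a solution. One vehicle serves the selected customers in the order (1), and each remaining ordinary customer shares a vehicle with an escort of the same class.

### 3.2. Costs

Let $G$ be the graph on $[L]$ with edges $\{t,t+Q\}$ and $\{t,t+Q-1\}$. These edges correspond to the consecutive layers $(D_t,P_{t+Q})$ and $(P_{t+Q-1},D_t)$ in (1). A *lane* is a residue class modulo $Q$, and the edges $\{t,t+Q\}$ are *lane edges*. Any $2Q$ or more consecutive vertices induce a connected subgraph, because $t$ and $t+1$ are both adjacent to $t+Q$. Fix one edge $e_0$ of $G$.

**Definition 3** (Label). A *label* for class $t$ assigns an element of $\mathbb F_2$ to each edge at $t$, such that the sum is zero. The labels form a group $\Lambda_t$, whose order divides $8$. Labels $\lambda_t$ and $\lambda_{t'}$ *violate* an edge $e=\{t,t'\}\ne e_0$ if they differ on $e$, and they violate $e_0$ if they agree on it.

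For a *labeling* $\lambda\in\Lambda=\prod_t\Lambda_t$, let $\operatorname{viol}(\lambda)$ be the number of violated edges. Summing over all edges modulo $2$ shows that this number is odd.

Changing the label at $t$ in two positions toggles the two corresponding edges between violated and not violated. Hence, if $U$ induces a connected subgraph, then
$$\text{changes to the labels in } U \text{ can toggle exactly the even sets of edges meeting } U. \tag{2}$$
In particular, every odd set of edges is the violated set of some labeling.

Now give every ordinary customer a label for its class. For distinct locations $i$ and $j$, set $c_{ij}=1$ in either of the following cases:

- $i\not\prec j$;
- $i$ and $j$ lie in consecutive layers that correspond to an edge of $G$, and the labels of their customers violate that edge.

All other costs are zero. The solution defined by a selection then costs $\operatorname{viol}(\lambda)$, where $\lambda$ consists of the labels of the selected customers.

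**Proposition 1.** *Each such cost vector is admissible and has $z_{\rm RFN}(c)\ge1$.*

**Proof.** Let $i,k,j$ be distinct, with $c_{ik}=c_{kj}=0$. Then $i\prec k\prec j$, so $k$ is not a depot and its interval has positive length. Thus $i\prec j$, and $i$ and $j$ are not in consecutive layers. This gives $c_{ij}=0$ and proves the triangle inequality.

Every restricted fragment and arc moves forward in $\prec$. An LP solution therefore decomposes into weighted paths from $o^+$ to $o^-$. The network enforces pairing, precedence, and capacity, and all service times are fixed, so each path is a route.

A route contains at most one escort and at most one ordinary customer from each class. If it contains an escort of class $t$, then it can visit only the layers from $P_t$ to $D_t$. By (1), it serves no ordinary customer of another class.

The routes with an escort of class $t$ have total weight $M-1$. Hence the routes without escorts have total weight at most one, and they must cover at least one unit of every class. It follows that their weight is exactly one and that each of them serves a selection. Each costs at least one. □

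### 3.3. Reduced Costs

Let $M=md$, where $m=8^dm'$ for positive integers $d$ and $m'$. Index the ordinary customers of each class by $[m]\times[d]$.

**Definition 4** (Table and Array). A *table* for class $t$ is an element of $\Lambda_t^d$. An *array* $\zeta$ assigns a table $\zeta_t(i)$ to each class $t$ and index $i\in[m]$, such that all tables for class $t$ occur equally often in that class. Customer $(i,k)$ of class $t$ is labeled with entry $k$ of $\zeta_t(i)$.

Every table occurs at least $m'$ times in its class. A selection is now a pair $(x,a)\in[m]^L\times[d]^L$. We write $\zeta(x)$ for the tuple of tables $(\zeta_t(x_t))_t$. For a tuple $T$ of tables, $T[a]$ is the labeling that takes entry $a_t$ from table $T_t$.

Consider an $\alpha$-strong formulation of $\mathcal I(L,M)$, and let $u(x,a)$ represent the solution defined by $(x,a)$. For the cost vector $c$ of an array $\zeta$, the LP is feasible, and its value is at least $\alpha$ by Proposition 1. Choose an optimal dual solution $y(\zeta)$, and define
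$$v_j(\zeta)=(B^\top c-A^\top y(\zeta))_j\quad(1\le j\le s),\qquad v_0(\zeta)=b^\top y(\zeta)-\alpha,\qquad u_0=1.$$
These quantities are nonnegative, and
$$\sum_{j=0}^s u_j(x,a)\,v_j(\zeta)=\operatorname{viol}(\zeta(x)[a])-\alpha. \tag{3}$$
Let $V_j^x(T)$ be the mean of $v_j$ over the arrays with $\zeta(x)=T$. Averaging (3) gives
$$\sum_{j=0}^s u_j(x,a)\,V_j^x(T)=\operatorname{viol}(T[a])-\alpha. \tag{4}$$

## 4. Formulations with Few Rows

### 4.1. Alternating Sums

Each travel cost depends on at most two classes, and the reduced costs depend on the array only through these costs and $r$ dual variables. The next lemma shows that, when $r$ is small, the terms of (4) have almost no joint dependence on $Q$ groups of classes. The number of columns plays no role in it.

**Lemma 1.** *Let $U_1,\dots,U_Q$ be disjoint sets of classes. Let $T^z$, $z\in\{0,1\}^Q$, be tuples of tables such that $T^z_t$ depends only on $z_k$ for $t\in U_k$ and is constant for all other $t$. Fix $a$, and suppose that $\operatorname{viol}(T^z[a])\le\mu$ for all $z$. Then, for uniform $x\in[m]^L$ and with $|z|=\sum_k z_k$,*
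$$\mathbb E_x\sum_j u_j(x,a)\Big|\sum_z(-1)^{|z|}V_j^x(T^z)\Big|\le2^Q\mu\sqrt{r/(m')^Q}. \tag{5}$$

**Proof.** By enlarging $U_1$, we may assume that the sets $U_k$ partition $[L]$. Let $\beta=(\beta_1,\dots,\beta_Q)$ consist of independent uniform vectors in $\{0,1\}^{m'}$. Let $\pi=(\pi_t)$ consist of independent uniform permutations of $[m]$.

Construct an array $\zeta^{\beta,\pi}$ as follows. For $t\in U_k$ and $i\le m'$, give index $i$ the table $T_t^z$ with $z_k=\beta_k(i)$. No table has been used more than $m'$ times, so the class can be completed with equal frequencies. Do this by a fixed rule, and then move the table at each index $i$ to index $\pi_t(i)$. For fixed $\pi$, the labels of a class in $U_k$ depend only on $\beta_k$.

For $\mathbf i=(i_1,\dots,i_Q)\in[m']^Q$, define $x^{\mathbf i}$ by $x^{\mathbf i}_t=\pi_t(i_k)$ for $t\in U_k$. Let $\sigma_j(x)$ be the sign of the inner sum in (5), and put
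$$g_{\mathbf i}(\beta)=\sum_j\sigma_j(x^{\mathbf i})\,u_j(x^{\mathbf i},a)\,v_j(\zeta^{\beta,\pi}),\qquad \chi_{\mathbf i}(\beta)=(-1)^{\beta_1(i_1)+\dots+\beta_Q(i_Q)}.$$
Fix $\mathbf i$ and $\beta$, and let $z=(\beta_k(i_k))_k$. Over the choice of $\pi$, the pair $(x^{\mathbf i},\zeta^{\beta,\pi})$ is uniform among pairs $(x,\zeta)$ with $\zeta(x)=T^z$. Therefore, for every $\mathbf i$, the left side of (5) equals $2^Q\,\mathbb E_{\pi,\beta}[g_{\mathbf i}\chi_{\mathbf i}]$. Also, (3) gives $|g_{\mathbf i}|\le\mu$.

Now fix $\pi$, and use the inner product $\langle g,g'\rangle=\mathbb E_\beta[gg']$. Let $W_0$ be the span of the functions that depend on at most two of the vectors $\beta_k$. It contains the constants and all travel costs. Adding the $r$ dual variables gives a space $W_0\oplus W_1$ with $W_1\perp W_0$ and $\dim W_1\le r$. This space contains every $g_{\mathbf i}$.

The functions $\chi_{\mathbf i}$ are orthonormal, and they are orthogonal to $W_0$ because $Q\ge3$. If $\chi'_{\mathbf i}$ is the projection of $\chi_{\mathbf i}$ onto $W_1$, then
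$$\langle g_{\mathbf i},\chi_{\mathbf i}\rangle=\langle g_{\mathbf i},\chi'_{\mathbf i}\rangle\le\mu\|\chi'_{\mathbf i}\|,\qquad \sum_{\mathbf i}\|\chi'_{\mathbf i}\|^2\le r.$$
The second statement is Bessel's inequality, summed over an orthonormal basis of $W_1$. Averaging over $\mathbf i$ with the Cauchy–Schwarz inequality, and then over $\pi$, proves (5). □

### 4.2. Blocks and Links

We apply Lemma 1 to a family of labelings whose size does not grow with the instance. From here on, $L=(3J+1)Q$.

**Definition 5** (Block and Link). For $w\in[J]$, *block* $w$ consists of the classes $(3w-2)Q+1,\dots,3wQ$. Suppose that $H$ blocks $w_1<\dots<w_H$ are *marked*. A *link* is the set of classes of one lane that lie strictly between two consecutive marked blocks.

Each block is connected and has $2Q$ vertices, all of degree four in $G$. No edge meets two blocks. The blocks are translates of one another, so their labelings can all be identified with one group $\Gamma$ of order $8^{2Q}$.

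To *flip* a class is to add one to its label on both of its lane edges. Flipping all classes of a link toggles exactly the two lane edges that join the link to marked blocks. Let
$$\Omega=\Gamma^H\times\mathbb F_2^{\,Q(H-1)}.$$
An element $\omega\in\Omega$ acts on a labeling $\lambda$ by adding to the labels in the marked blocks and flipping the indicated links. We write the result as $\lambda+\omega$. The *coordinates* of $\Omega$ are the $2QH$ labels and the $Q(H-1)$ link bits. Each coordinate has at most eight values and belongs to one lane, and different coordinates act on disjoint sets of classes. Let $\Gamma_l\subseteq\Omega$ be the subgroup that acts only on the $l$th marked block.

A *base labeling* $\lambda^0$ is one whose only violated edge is the lane edge entering the first class of block $w_1$. All violated edges of $\lambda^0+\omega$ meet marked blocks. Their positions relative to those blocks depend on $\omega$ alone, and not on $J$, the marking, or $\lambda^0$. We may therefore define
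$$f(\omega)=\operatorname{viol}(\lambda^0+\omega),\qquad 1\le f(\omega)\le8QH.$$
We say that $l\in[H]$ is *clean* at $\omega$ if no violated edge meets block $w_l$. This depends only on the $2Q$ labels of the block and the at most $2Q$ adjacent link bits.

A *transfer* flips all classes of one lane that lie strictly between two marked blocks, which need not be consecutive. It is an element of $\Omega$ that uses only coordinates of that lane. It toggles one edge at each of the two blocks and no other edge. By transfers and (2), every odd set of edges meeting marked blocks occurs as the violated set. Each occurs equally often, since the violated set is an affine function of $\omega$.

For nonempty $S\subseteq[H]$, let $\Omega_S$ be the set of points at which every $l\notin S$ is clean. It is a coset of a subgroup of $\Omega$. For $h:\Omega\to\mathbb R$, let $\bar h(S)$ be the mean of $h$ on $\Omega_S$, and define
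$$\Phi(h)=\sum_{\emptyset\ne S\subseteq[H]}(-1)^{|S|+1}\,\bar h(S).$$
On $\Omega_S$, the violated set is a uniform odd subset of the edges meeting the blocks in $S$. Thus $\bar f(S)$ is proportional to $|S|$. For $H\ge2$ this gives $\Phi(f)=0$. Since $\Phi(1)=1$,
$$\Phi(f-\alpha)=-\alpha. \tag{6}$$

### 4.3. An Obstruction

For a nonnegative function $h$ on $\Omega$, define
$$\begin{aligned}
\operatorname{Deg}(h)&=\sum_{\omega}\ \sum_{\tau_1,\dots,\tau_Q}\Big|\sum_{z\in\{0,1\}^Q}(-1)^{|z|}\,h\Big(\omega+\sum_k z_k\tau_k\Big)\Big|,\\
\operatorname{Dep}(h)&=\min_{l}\ \sum_{\omega}\ \sum_{\tau\in\Gamma_l}|h(\omega+\tau)-h(\omega)|,\\
\operatorname{Sen}(h)&=\sum_l\ \sum_{\omega:\ l\text{ clean}}\ \sum_{\tau\in\Gamma_l}\min\{h(\omega),\,|h(\omega+\tau)-h(\omega)|\}.
\end{aligned}$$
In the first line, each $\tau_k\in\Omega$ is nonzero in exactly one coordinate, and these $Q$ coordinates are distinct. Lemma 1 controls $\operatorname{Deg}$. The other two quantities describe two ways in which $h$ can ignore a block, and they will be controlled by the number of columns.

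**Proposition 2.** *Let $H\ge Q\,2^{11Q}$ and $h\ge0$. If $\operatorname{Deg}(h)=0$, and either $\operatorname{Dep}(h)=0$ or $\operatorname{Sen}(h)=0$, then $\Phi(h)\ge0$.*

**Proof.** Expand $h$ in the characters of $\Omega$. If a character $\psi$ is nontrivial on at least $Q$ coordinates, we can choose $\tau_1,\dots,\tau_Q$ in distinct coordinates with $\psi(\tau_k)=-1$. The corresponding alternating sum multiplies the coefficient of $\psi$ by $2^Q$, so this coefficient is zero. Thus every character of $h$ involves fewer than $Q$ coordinates.

Call $l$ *active* at $\omega$ if it is clean at $\omega$ and $h(\omega+\tau)\ne h(\omega)$ for some $\tau\in\Gamma_l$.

*Step 1. Some $l$ is never active.* This is immediate if $\operatorname{Dep}(h)=0$. Suppose instead that $\operatorname{Sen}(h)=0$, so that nothing is active at a point where $h>0$.

Assume that $Q$ indices are active at one point $\omega$, with witnesses $\tau_1,\dots,\tau_Q$. Then $h(\omega)=0$, and $h(\omega+\tau_k)>0$ for each $k$. A change within one block leaves the others clean, so adding further witnesses to $\omega+\tau_k$ does not change $h$. Hence $h(\omega+\sum_k z_k\tau_k)$ has the same positive value for all $z\ne0$, and its alternating sum over $z$ is nonzero. But every character of $h$ is trivial on one of these $Q$ blocks, so that sum is zero. This contradiction shows that fewer than $Q$ indices are active at each point.

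Now let $l$ be active at some point, with witness $\tau$. Fix the coordinates that determine whether $l$ is clean at their values there. This retains a fraction of at least $2^{-8Q}$ of $\Omega$. On the remaining coordinates, $h(\omega+\tau)-h(\omega)$ is a nonzero function whose characters each involve fewer than $Q$ coordinates. Choose one of these characters whose set of coordinates is inclusion-maximal. Its coefficient is unchanged when all other coordinates are fixed, whatever their values. The function is therefore nonzero on a fraction of at least $8^{-Q}$ of the retained points.

Thus an index that is active somewhere is active on a fraction of at least $2^{-11Q}$ of $\Omega$. If this held for all $H$ indices, some point would have at least $Q$ active indices. This completes Step 1.

*Step 2. Cancellation.* Let $l$ be never active, and let $S$ be nonempty with $l\notin S$. Split $\Omega_{S\cup\{l\}}$ into an even part and an odd part, according to the number of violated edges meeting block $w_l$. By (2), the even part is $\Omega_S+\Gamma_l$. A uniform point of $\Omega_S$ plus a uniform element of $\Gamma_l$ is uniform on this part. Since $l$ is never active, the mean of $h$ on the even part is $\bar h(S)$.

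Each character of $h$ avoids some lane. A transfer in that lane between block $w_l$ and a block of $S$ exchanges the two parts and preserves the character. Hence each character of $h$, and so $h$ itself, has the same mean on both parts. It follows that $\bar h(S\cup\{l\})=\bar h(S)$. These terms cancel in $\Phi$, leaving $\Phi(h)=\bar h(\{l\})\ge0$. □

**Proposition 3.** *Let $H\ge Q\,2^{11Q}$. There is a constant $\kappa=\kappa(Q,H,\alpha)>0$ such that any finite family of nonnegative functions $h_j$ with $\sum_j h_j=f-\alpha$ satisfies*
$$\sum_j\Big(\operatorname{Deg}(h_j)+\min\{\operatorname{Dep}(h_j),\operatorname{Sen}(h_j)\}\Big)\ge\kappa.$$

**Proof.** Write $\delta(h)$ for the summand, which is continuous and positively homogeneous in $h$. Let $\varepsilon=\alpha/(2\|f\|_1)$. By Proposition 2, $\delta$ is positive on the compact set
$$\{h\ge0:\ \|h\|_1=1,\ \Phi(h)\le-\varepsilon\}.$$
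Hence there is a constant $C>0$ such that $\Phi(h)\ge-\varepsilon\|h\|_1-C\delta(h)$ for all $h\ge0$. Summing over $j$ and using (6) gives $-\alpha\ge-\alpha/2-C\sum_j\delta(h_j)$. Take $\kappa=\alpha/(2C)$. □

## 5. Lower Bounds

### 5.1. Polynomially Many Columns

**Theorem 1.** *Fix $Q\ge3$, $0<\alpha\le1$, and $p\ge1$. There is a constant $\gamma>0$ with the following property. For every sufficiently large $n$, there is an instance with capacity $Q$ and at most $n$ customers for which every $\alpha$-strong formulation with at most $n^p$ columns has at least $\gamma n^Q$ rows.*

**Proof.** Choose an integer $H\ge Q\,2^{11Q}$ with $H>2p$. Set $J=H$ and mark all blocks. Take $d=1$, so that tables are labels and $a$ can be omitted. Let $m$ be the largest multiple of $8$ with $2Lm\le n$. Then $L$ is constant and $m=\Theta(n)$. All implicit constants below depend only on $Q$, $\alpha$, and $p$.

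Fix a base labeling, and define
$$h_j^x(\omega)=u_j(x)\,V_j^x(\lambda^0+\omega).$$
By (4), these functions sum to $f-\alpha$ for each $x$. Applying Lemma 1 to each term of $\operatorname{Deg}$ gives
$$\mathbb E_x\sum_j\operatorname{Deg}(h^x_j)=O\big(\sqrt{r/m^Q}\big).$$
By Proposition 3, it is enough to show that $\mathbb E_x\sum_j\operatorname{Dep}(h_j^x)=o(1)$.

Discard any $j$ for which $v_j$ vanishes on all arrays. Rescale each remaining pair $u_j,v_j$, preserving their product, so that $\max v_j=1$. Let $\bar v_j$ be the mean of $v_j$. Since $G$ has at most $2L$ edges, (3) implies
$$u_j(x)\le2L,\qquad \sum_j u_j(x)\bar v_j\le2L.$$
Let $\Pr_j$ be the distribution on arrays that is proportional to $v_j$. For a uniform array, $\zeta(x)$ is uniform on $\Lambda$. Hence
$$h_j^x(\omega)=|\Lambda|\,u_j(x)\,\bar v_j\,\Pr\nolimits_j[\zeta(x)=\lambda^0+\omega]. \tag{7}$$
In particular, $\operatorname{Dep}(h_j^x)=O(u_j(x)\bar v_j)$. The indices $j$ with $\bar v_j<n^{-p-1}$ therefore contribute $O(1/n)$ in total.

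Consider any other $j$. For a set $X$ of ordinary customers, let $\Delta(X)$ be the logarithm of the number of ways to label $X$, minus the entropy of its labels under $\Pr_j$. This quantity is nonnegative and increases with $X$. Equal frequencies are the most common frequency pattern in each class, so there are at least $|\Lambda|^m/(m+1)^{8L}$ arrays. Under $\Pr_j$, each array has at most $n^{p+1}$ times its uniform probability. It follows that $\Delta(X)=O(\log m)$ for every $X$.

Starting from $Z_j=\emptyset$, add a set of at most $L$ customers to $Z_j$ whenever this raises $\Delta(Z_j)$ by more than $m^{-1/4}$. At termination, $|Z_j|=O(m^{1/4}\log m)$, which is at most $\sqrt m$ for large $n$. Let $X$ be the set of customers selected by $x$. Because conditioning does not increase entropy,
$$\Delta(X)-\Delta(X\cap Z_j)\le\Delta(X\cup Z_j)-\Delta(Z_j)\le m^{-1/4}.$$
The left side is the relative entropy of the law of $\zeta(x)$ with respect to the law obtained by resampling the labels of $X\setminus Z_j$ uniformly and independently. By Pinsker's inequality, the two laws are within $O(m^{-1/8})$ in $\ell_1$ distance.

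If some block contains no customer of $X\cap Z_j$, then the resampled law is invariant under changes in that block. By (7), we then have $\operatorname{Dep}(h_j^x)=O(m^{-1/8}u_j(x)\bar v_j)$. For uniform $x$, the probability that every block contains such a customer is at most $(|Z_j|/m)^H\le m^{-H/2}$. Summing over $j$ gives
$$\mathbb E_x\sum_j\operatorname{Dep}(h_j^x)=O\big(n^{-1}+m^{-1/8}+n^pm^{-H/2}\big)=o(1).\qquad\square$$

The RFN model shows that Theorem 1 is tight for every $p>Q+1$.

### 5.2. Superpolynomially Many Columns

For larger $s$, the leapfrogging route must be longer, and the factor $|\Lambda|$ in (7) becomes too large. We avoid this factor by hiding a constant number of marked blocks among many blocks that look alike.

**Theorem 2.** *Fix $Q\ge3$ and $0<\alpha\le1$. There is a constant $\gamma>0$ with the following property. For all integers $n$ and $s$ with $2\le s\le e^{\gamma n}$, there is an instance with capacity $Q$ and at most $n$ customers for which every $\alpha$-strong formulation with at most $s$ columns has at least*
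$$\gamma\,(n/\log s)^Q$$
*rows.*

**Proof.** Let $H=Q\,2^{11Q}$, and take $\kappa$ from Proposition 3. Set $J=HJ'$. The parameters $d$, $J'$, and $m'$ are chosen at the end. Define
$$\mathcal X=\{(i,\theta)\in[d]\times\Gamma^d:\ \theta(i)=0\}.$$

*Step 1. A random family of functions.* Divide the blocks into $H$ consecutive groups of size $J'$, and mark a uniform block $w_l$ in each group, independently. Given the marking, choose a uniform base labeling $\lambda^0$. Independently, choose a uniform $x\in[m]^L$ and, for each block $w$, a uniform $X_w=(i_w,\theta_w)\in\mathcal X$. Let $R_w$ record an independent fair coin together with either $i_w$ or $\theta_w$, as the coin decides.

Set $a_t=i_w$ for each class $t$ in block $w$, and $a_t=1$ outside the blocks. For $\omega\in\Omega$, put $\lambda=\lambda^0+\omega$, and define tables $T(\omega)$ as follows. Here $\lambda|_w$ is the restriction of $\lambda$ to block $w$, and the tables of a block are specified together.

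- Outside the blocks, every entry of table $t$ is $\lambda_t$.
- In an unmarked block $w$, entry $i$ is $\lambda|_w+\theta_w(i)$.
- In a marked block $w$, entry $i_w$ is $\lambda|_w$, and each other entry $i$ is $\lambda^0|_w+\theta_w(i)$.

Then $T(\omega)[a]=\lambda^0+\omega$. The table of a class depends on $\omega$ only through the coordinate, if any, that acts on that class.

Let $\mathcal D$ consist of $x$, the marking, $\lambda^0$, the variables $X_w$ of the marked blocks, and the variables $R_w$ of the unmarked blocks. Define
$$h_j(\omega)=\mathbb E\big[u_j(x,a)\,V_j^x(T(\omega))\ \big|\ \mathcal D\big].$$
By (4), $\sum_jh_j=f-\alpha$. Apply Lemma 1 with all random choices except $x$ fixed, and use Jensen's inequality. This gives
$$\mathbb E\sum_j\operatorname{Deg}(h_j)\le C_1\sqrt{r/(m')^Q}, \tag{8}$$
where $C_1$ depends only on $Q$.

*Step 2. A clean block is hidden.* Fix one term of $\operatorname{Sen}$, given by an index $l$, a point $\omega$ at which $l$ is clean, and $\tau\in\Gamma_l$. Write $w=w_l$ and $\lambda=\lambda^0+\omega$.

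For $i\ne i_w$, rename $\theta_w(i)+\lambda^0|_w-\lambda|_w$ as $\theta_w(i)$, and let $R_w$ refer to the renamed variable. This change of variables preserves both the joint distribution and the information in $\mathcal D$. After it, the tables $T(\omega)$ in block $w$ obey the same formula as those in an unmarked block.

Condition on $x$, on $\lambda$, and on the other $H-1$ marked blocks together with their variables $X$. Call the remaining blocks *free*. Given the marking, $\lambda$ is uniform among the labelings with a prescribed violated set. Since $l$ is clean, this set does not depend on $w$. Thus $w$ is still uniform in its group, and the pairs $(X_k,R_k)$ of the free blocks remain independent of $w$ and of each other. Moreover, $a$ and $T(\omega)$ are functions of these $X_k$, and the functions do not depend on $w$.

Given these variables, draw an index $\Pi$ that equals $j$ with probability
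$$u_j(x,a)\,V_j^x(T(\omega))\,/\,(f(\omega)-\alpha).$$
Let $X$ and $R$ collect the variables of the free blocks, and let $I$ denote mutual information. The $X_k$ are independent given $R$, so
$$\sum_{k\text{ free}}I(X_k;\Pi\mid R)\le I(X;\Pi\mid R)\le\log(s+1).$$
The average of $I(X_w;\Pi\mid R)$ over the possible values of $w$ is therefore at most $\log(s+1)/J'$.

*Step 3. Changing the clean block.* Fix $w$ and the values $R_{-w}$ of $R_k$ for the other free blocks. Let $\iota$ be $I(X_w;\Pi\mid R_w)$ under this conditioning. By Step 2, $\mathbb E\iota\le\log(s+1)/J'$.

For any $(i,\theta)\in[d]\times\Gamma^d$, consider selecting entry $i$ in block $w$ and giving that block the entries $\lambda|_w+\theta(1),\dots,\lambda|_w+\theta(d)$. All other tables remain as in $T(\omega)$. Let $\rho_j(i,\theta)$ be the resulting mean of $u_jV_j^x/(f(\omega)-\alpha)$ given $R_{-w}$. For $(i,\theta)\in\mathcal X$, the vector $\rho(i,\theta)$ is the law of $\Pi$ given $X_w=(i,\theta)$.

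In every other free block, $R_k$ fixes one of $i_k$ and $\theta_k$. The collections $(i_k)$ and $(\theta_k)$ are thus conditionally independent. The factor $u_j$ depends only on the first collection, and $V_j^x$ only on the second. Hence
$$\rho_j(i,\theta)\text{ is a function of } i \text{ times a function of } \theta. \tag{9}$$

The quantity $\iota$ is the mean relative entropy of $\rho(X_w)$ with respect to the law of $\Pi$ given $R_w$. Each outcome of $(X_w,R_w)$ has probability $1/(2|\mathcal X|)$, so each of these relative entropies is at most $2|\mathcal X|\iota$. By Pinsker's inequality and the triangle inequality,
$$\|\rho(i,\theta)-\rho(i',\theta')\|_1\le4\sqrt{|\mathcal X|\iota} \tag{10}$$
whenever both points lie in $\mathcal X$ and either $i=i'$ or $\theta=\theta'$.

Let $(i,\theta)=X_w$, and obtain $\theta'$ from $\theta$ by replacing entry $i$ with $\tau$. The variables now fixed carry exactly the information in $\mathcal D$, so
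$$h_j(\omega)=(f(\omega)-\alpha)\,\rho_j(i,\theta),\qquad h_j(\omega+\tau)=(f(\omega)-\alpha)\,\rho_j(i,\theta').$$
Except with probability $(1-1/|\Gamma|)^{d-1}$, there is an $i'\ne i$ with $\theta(i')=0$. In that case $(i,\theta)$, $(i',\theta)$, and $(i',\theta')$ all lie in $\mathcal X$. Write
$$\xi=\rho_j(i,\theta),\qquad \xi'=\rho_j(i,\theta'),\qquad \eta=\rho_j(i',\theta),\qquad \eta'=\rho_j(i',\theta').$$
By (9), $\xi'\eta=\xi\eta'$. This implies
$$\min\{\xi,|\xi'-\xi|\}\le|\xi-\eta|+|\eta'-\eta|.$$
Indeed, the inequality is clear if $\eta=0$. Otherwise its left side equals $\xi\min\{1,|\eta'-\eta|/\eta\}$, and $\xi\le|\xi-\eta|+\eta$.

By (10), the sum of these minima over $j$ is at most $8\sqrt{|\mathcal X|\iota}$. If no such $i'$ exists, the sum is at most one. Taking expectations, using concavity of the square root, and summing over the terms of $\operatorname{Sen}$ gives
$$\mathbb E\sum_j\operatorname{Sen}(h_j)\le C_2\left((1-1/|\Gamma|)^{d-1}+\sqrt{|\mathcal X|\log(s+1)/J'}\right), \tag{11}$$
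where $C_2$ depends only on $Q$.

*Step 4. Choice of parameters.* Choose a constant $d$ so that the first term of (11) contributes at most $\kappa/4$. Then choose $J'=O(\log s)$ so that the second does as well. Proposition 3 and (8) give
$$r\ge\big(\kappa/(2C_1)\big)^2(m')^Q.$$
Here $L=O(\log s)$. Take $m'=\lfloor n/(2Ld\,8^d)\rfloor$, so that the instance has at most $n$ customers. If $\gamma$ is small enough, then $\log s\le\gamma n$ implies $m'\ge1$, and hence $m'=\Omega(n/\log s)$. Decreasing $\gamma$ further if necessary completes the proof. □

### 5.3. Symmetric Costs and $p$-Step Formulations

The costs of Section 3.2 are asymmetric. If a formulation must attain the whole RFN bound, then symmetric costs suffice.

**Corollary 1.** *Theorems 1 and 2 remain true if $\alpha$-strength is replaced by the requirement that $z(c)\ge z_{\rm RFN}(c)$ for all symmetric costs with $c_{ij}\in\{1,2\}$ for $i\ne j$.*

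**Proof.** Given $c$ from Section 3.2, put $c'_{ij}=c'_{ji}=1+c_{ij}$ when $i\prec j$, and give all other pairs of distinct locations cost one. By the proof of Proposition 1, every LP solution of the RFN model has total route weight $K$. Its total number of movements is therefore $\nu=2L(2M-1)+K$, and $z_{\rm RFN}(c')\ge\nu+1$. The solution defined by a selection costs $\nu+\operatorname{viol}(\lambda)$.

Taking $v_0=b^\top y-\nu-1/2$ gives (3) with $\alpha=1/2$. Each entry of $c'$ depends on at most two classes, and the proofs use no other property of the costs. □

**Corollary 2.** *Fix $Q\ge3$, $0<\alpha\le1$, and $0\le k<Q$. Suppose that each instance of capacity $Q$ is given an $\alpha$-strong formulation with $O(n^k)$ rows. Then the worst-case number of columns over instances with at most $n$ customers is $\exp(\Omega(n^{1-k/Q}))$. In particular, formulations with $O(n^2)$ rows and $n^{O(p)}$ columns can be $\alpha$-strong on all instances only if $p=\Omega(n^{1-2/Q}/\log n)$.*

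**Proof.** Apply Theorem 2 with $s=\lfloor\exp(\delta n^{1-k/Q})\rfloor$, where $0<\delta\le\gamma$. A formulation with at most $s$ columns needs at least $\gamma\delta^{-Q}n^k$ rows. For small $\delta$, this exceeds the assumed number of rows. □

The last statement does not depend on what a $p$-step column records or on how the rows express pairing.

## 6. A Formulation with Few Rows

Call an instance *fixed-time* if every pickup and delivery has a time window of width zero and the travel times between distinct such locations are positive. The instances of Section 3 are fixed-time and have unit loads. On this class, the exponent in Corollary 2 cannot be raised to one.

**Proposition 4.** *Fix $Q$, and let $\ell$ be an integer with $2\le\ell\le\sqrt n$. Every fixed-time instance with $n$ customers and unit loads has a $1$-strong formulation with $O(n\ell^{2Q+1})$ rows and $\exp(O((n/\ell)\log n))$ columns.*

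**Proof.** Sort the pickups and deliveries by service time, and divide them into $\lceil2n/\ell\rceil$ consecutive *slots* of at most $\ell$ locations. A *piece* is the nonempty part of some route within one slot, together with the number of customers on board on entering it. The *type* of a piece records this number, the first and last locations, and those locations of the piece whose matching pickup or delivery lies outside the slot. There are at most $2Q$ such locations, so each slot has $O(\ell^{2Q+2})$ types. The *skeleton* of a route is its sequence of types.

Replacing the pieces of a route by pieces of the same types gives another route. To see this, note that customers contained in a slot are paired within their piece, whereas all other customers are unchanged. The load on entering each piece is unchanged, so capacity is respected. The movements between pieces and at the depots are also unchanged. Finally, the ride time of a customer is the same on every route that serves that customer.

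Take one column for each piece and one for each skeleton. A piece accounts for its internal movements, and a skeleton for the remaining movements of its route. Impose the following rows.

- For each type, the total weight of its pieces equals the total weight of the skeletons that contain it.
- Each pickup is covered once by the pieces.
- The total weight of the skeletons is at most $K$.

Every solution is represented. There are $O(n\ell^{2Q+1})$ rows, $O(n2^\ell)$ pieces, and $\exp(O((n/\ell)\log n))$ skeletons. Since $\ell\le n/\ell$, the number of columns is as stated.

Given an LP solution, fill each skeleton by choosing a piece of each of its types independently, in proportion to the weights. This produces weighted routes with the same cost, which cover every pickup once and have total weight at most $K$. They define an LP solution of the RFN model. Hence $z(c)\ge z_{\rm RFN}(c)$. □

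Take $\ell=\lceil n^{1/(2Q+1)}\rceil$, and combine this with Corollary 2. Over fixed-time instances with unit loads, the worst-case number $s$ of columns needed by a $1$-strong formulation with $O(n^2)$ rows satisfies
$$\Omega\big(n^{1-2/Q}\big)\le\log s\le O\big(n^{1-1/(2Q+1)}\log n\big).$$

## 7. Conclusion

For every fixed $Q\ge3$, the $O(n^Q)$ rows of the restricted fragment formulation are necessary in the worst case, among cost-independent formulations with polynomially many columns that keep a constant fraction of its bound. Reducing the exponent by any fixed amount requires $\exp(n^{\Omega(1)})$ columns. This makes precise the difficulty of extending $p$-step formulations to paired pickups and deliveries. Ride time limits never bind in our instances, so the results also apply to the pickup and delivery problem with time windows and a limited fleet.

The constants in the lower bounds are very small, and the theorems make no prediction at benchmark sizes. They also do not restrict methods that choose their rows after seeing the costs, such as dual-guided aggregation or cut separation. The case $Q=2$ and the exact trade-off for superpolynomial numbers of columns remain open.
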